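# Weight Sharing Beyond PAC-Bayes: Norm-based Generalization Bounds Polylogarithmic in the Filter Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convolutional network applies each filter to many patches, so one expects the size of a filter to be paid for by patches and not by labeled examples. Existing norm-based bounds do not show this. For whitened patches of dimension $k$ they need on the order of $k$ examples, however many patches an example has. We consider average-pooled ReLU networks of any depth and width, on inputs whose $h$ patches are sub-Gaussian and split into $\rho$ groups of independent patches, given an arbitrary latent variable. We prove that $\ln^2k+k\rho/h$ examples suffice, up to a factor polynomial in the depth, norms, inverse margin and inverse accuracy. This is optimal in $k$, $h$ and $\rho$ up to one factor $\ln k$. The guarantee has no PAC-Bayesian counterpart: over all distribution-free priors and all posteriors, the optimal KL term for large $h$ is of order $\sqrt k$, up to logarithms. The main tool is a structure theorem for sub-Gaussian vectors, which provides a sensitivity matrix that is charged through its spectral norm and not through its trace.

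## I. Introduction

Norm-based bounds explain generalization by the size of the weights relative to the margin. PAC-Bayesian theory [2], [3] is a standard way to derive them: one perturbs the weights as much as the margin permits and pays the KL divergence from a prior. Yi, Jin, Huang and Jin [1] recently cast this argument as an optimization problem. A sensitivity matrix describes the architecture, and the posterior covariance is chosen to minimize the KL term. With circulant and Toeplitz sensitivity matrices, they aim to capture what convolutional networks gain from weight sharing.

This program raises two questions. How much does weight sharing gain? Can an optimized PAC-Bayesian bound certify that gain? We answer both for networks with global average pooling on sub-Gaussian patches.

### A. Related Works

Bounds in terms of spectral and Frobenius norms appear in [3]–[6], and a recent size-independent bound is given in [7]. Bounds for convolutional networks include [1] and [8]–[11]. All of these either count the weights of a filter or scale with the squared Euclidean norm of a patch or of the input. For whitened patches, each of these quantities is at least of order $k$. Gains from pooling are known for kernel models under fixed input distributions [12].

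Livni and Moran [13] showed that PAC-Bayesian bounds fail for one-dimensional thresholds, which have no margin. Feldman and Xiao [14] related distribution-free random representations of a class to one-way communication. Quadratic forms of bounded spectral norm in an unknown unit vector are learnable from logarithmically many examples [15], although evaluating them needs polynomial one-way communication [16]. Our PAC-Bayesian lower bound is a short reduction to [16], and the matching upper bound adapts the idea of Raz's protocol [17]. Our main work is to show that deep pooled ReLU networks reduce to such quadratic forms, for all sub-Gaussian patch distributions.

The closest technical result is that of Diakonikolas, Hopkins, Pensia and Tiegel [18]. They used Talagrand's comparison theorem to certify upper bounds on sub-Gaussian moments by sums of squares, and we borrow this use of it. A one-sided certificate does not control the randomly signed sums needed here. Writing a random variable as a creation operator plus an annihilation operator comes from quantum probability [19], and our duality argument is of a type familiar from non-commutative Grothendieck inequalities [20]. Lemma 1 adapts density-matrix exponentiation [21], and Lemma 2 uses von Neumann's pointer model of measurement. Lemma 3 is neuron sampling as in [6].

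### B. Motivation and Contributions

**Motivation.** If all $mh$ patches in a sample of $m$ inputs were independent, a filter with $k$ weights would be controlled once $mh\gg k$. However, the patches of one input share a texture, a scene or a speaker. The sample contains only $m$ draws of this latent variable, and each draw selects a whole distribution on $\mathbb R^k$. The difficulty is to show that filters cannot overfit these $m$ distributions.

**Contributions.**

1. **The gain from weight sharing.** Deep pooled networks generalize from $\Gamma^C(\ln^2(2k)+k\rho/h)$ examples, where $\Gamma$ collects the depth, norms, margin and accuracy (Theorem 2). Order $\ln k+k\rho/h$ is necessary, and bounded covariance cannot replace sub-Gaussianity (Theorem 5).
2. **The value of the PAC-Bayesian optimization.** For the same networks and data, with $h$ large, the best possible KL term is $\sqrt k$ up to logarithms (Theorem 4). Hence PAC-Bayes with a distribution-free prior is exponentially loose, already for two ReLU filters.
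3. **A structure theorem for sub-Gaussian vectors.** On low-degree polynomials, multiplication by the $i$-th coordinate splits as $A_i+A_i^T$, with $\|\sum_iA_i^TA_i\|_2$ logarithmic in the dimension (Theorem 1).

Section II gives the setting and the cited tools. Section III develops the framework, and Section IV states the resulting bounds. Section V concludes, and the proofs are in the appendix.

## II. Preliminaries

**Notation.** We write $\|\cdot\|_2$ for the Euclidean, Hilbert space or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The letters $C,c$ denote positive absolute constants that may change between occurrences. A law $\mu$ on $\mathbb R^k$ is *$B$-sub-Gaussian* if $\mathbb E_\mu\exp(\langle u,x\rangle^2/B^2)\le2$ for all unit vectors $u$. Mixtures preserve this property. For $B=1$ it implies
$$\mathbb E_\mu\langle u,x\rangle^{2t}\le t!\,\|u\|_2^{2t},\qquad t=1,2,\dots\tag{1}$$

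An input $\mathbf x=(x_1,\dots,x_h)$ consists of patches in $\mathbb R^k$, and its label is $y\in\{\pm1\}$. With $\phi$ the ReLU, the scalar-valued network is
$$f_w(\mathbf x)=\frac1h\sum_{j=1}^hg_w(x_j),\qquad g_w(x)=W_d\,\phi(W_{d-1}\cdots\phi(W_1x)).$$
For $d\ge2$ and $r\ge1$, let $\mathcal W(d,r)$ contain all such networks, of any widths, with $\|W_l\|_2\le1$ and $\|W_l\|_F^2\le r$. By homogeneity, other spectral norms only rescale the margin.

The rows of $W_1$ are the filters. If the later layers are $1\times1$ convolutions, the $W_l$ are exactly their kernels. Otherwise, the patches are receptive fields and the $W_l$ are the convolutions unrolled on one receptive field.

**Assumption 1.** There are a latent variable $\theta$ and a fixed partition of $\{1,\dots,h\}$ into $\rho$ nonempty classes such that, conditionally on $\theta$:

- (i) every patch is $B$-sub-Gaussian;
- (ii) the patches within each class are independent.

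Nothing is assumed about the law of $\theta$ or about the labels. The coordinates within a patch may be dependent. For example, (ii) holds with $\rho\le(s+a)^2$ for the $s\times s$ windows of a planar random field whose conditional dependence range is $a$.

Let $\mu_\theta$ be the average of the conditional laws of the patches. It is $B$-sub-Gaussian. Hölder's inequality across the classes gives, for any functions $\chi_j$,
$$\mathbb E\big[e^{\sum_j\chi_j(x_j)}\mid\theta\big]\le\prod_j\mathbb E\big[e^{\rho\chi_j(x_j)}\mid\theta\big]^{1/\rho}.\tag{2}$$

### A. Norm-based Bounds

**Margin loss.** Let $L_\gamma(f)=\mathbb P(yf(\mathbf x)\le\gamma)$. A hat denotes the average over $m$ i.i.d. examples $(\mathbf x^i,y^i)$. The ramp $\ell_\gamma(s)=\min\{1,\max\{0,1-s/\gamma\}\}$ satisfies $L_0(f)-\hat L_\gamma(f)\le(\mathbb E-\hat{\mathbb E})\ell_\gamma(yf)$. With independent uniform signs $\zeta_i$, define
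$$\mathfrak R(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1m\sum_i\zeta_if(\mathbf x^i)\Big|.$$
Symmetrization, contraction and McDiarmid's inequality [22] give, with probability at least $1-\delta$,
$$\sup_{f\in\mathcal F}(\mathbb E-\hat{\mathbb E})\ell_\gamma(yf)\le\frac2\gamma\mathfrak R(\mathcal F)+\sqrt{\frac{\ln(1/\delta)}{2m}}.\tag{3}$$

**PAC-Bayesian bounds.** A prior $P$ and a posterior $Q$ are distributions on a jointly measurable family of classifiers, and $L_0(Q)$ is the error averaged over $Q$. The prior is fixed before the data distribution. With probability at least $1-\delta$, every $Q$ satisfies [23]
$$\mathrm{kl}\big(\hat L_0(Q)\,\|\,L_0(Q)\big)\le\frac{D_{\rm KL}(Q\|P)+\ln((m+1)/\delta)}{m},\tag{4}$$
where $\mathrm{kl}$ is the binary relative entropy.

### B. Proof Techniques

We use three published results.

**Sub-Gaussian comparison** ([24]; see also [25, §8.6]). Let $x$ be 1-sub-Gaussian, let $Z$ be standard Gaussian, and let $\mathcal U$ be a subset of the unit ball. For $p\ge1$,
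$$\Big\|\sup_{u\in\mathcal U}|\langle u,x\rangle|\Big\|_{L_p}\le C\Big(\mathbb E\sup_{u\in\mathcal U}|\langle u,Z\rangle|+\sqrt p\Big).\tag{5}$$

**Matrix concentration** [26, Thm. 4.1.1]. For symmetric $D\times D$ matrices $M_i$, and independent uniform signs or standard Gaussians $\zeta_i$,
$$\mathbb E\Big\|\sum_i\zeta_iM_i\Big\|_2\le\sqrt{2\ln(2D)}\,\Big\|\sum_iM_i^2\Big\|_2^{1/2}.\tag{6}$$

**Hidden matchings** [16]. Let $4$ divide $q$, and let $M$ be a uniformly random matching with $q/4$ edges on $\{1,\dots,q\}$. For $a$ uniform on a set $\mathcal A\subseteq\{\pm1\}^q$, let $p_M$ be the law of $a_M=(a_ia_j)_{ij\in M}$. There is an absolute $c_0>0$ such that, for $\alpha\in(0,1]$,
$$|\mathcal A|\ge2^{q-b}\ \text{ and }\ 1\le b\le c_0\alpha\sqrt q\quad\Longrightarrow\quad\mathbb E_M\|p_M-\mathrm{Unif}\|_1\le\alpha.\tag{7}$$

**Limitations.** Isotropic noise in a filter changes its response in proportion to $\|x\|_2$, and $\mathbb E\|x\|_2^2$ can be of order $kB^2$. In [1], the corresponding cost is a trace involving the sensitivity matrix. We need an argument that pays only a spectral norm.

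## III. An Operator Framework

### A. The General Framework

#### 1) The sensitivity matrix

Fix a 1-sub-Gaussian law $\mu$ on $\mathbb R^k$, an integer $t\ge1$ and $\eta\in(0,1/2]$. The law $\mu'=(1-\eta)\mu+\eta\,\mathcal N(0,I/4)$ is also 1-sub-Gaussian. Let $\mathcal P_t\subset L_2(\mu')$ be the polynomials of degree at most $t$. Let $X_i$ be multiplication by the $i$-th coordinate, followed by orthogonal projection onto $\mathcal P_t$. This is a symmetric operator on $\mathcal P_t$. Put $X(u)=\sum_iu_iX_i$.

**Theorem 1.** *There are real operators $A_1,\dots,A_k$ on $\mathcal P_t$ with*
$$X_i=A_i+A_i^T,\qquad\Big\|\sum_iA_i^TA_i\Big\|_2\le Ct\ln\frac{2kt}{\eta}.\tag{8}$$
*Moreover, whenever $t\ge11\|u\|_2^2$,*
$$\big\|e^{\mathrm iX(u)}\mathbf 1-e^{\mathrm i\langle u,\cdot\rangle}\big\|_{L_2(\mu')}\le2^{1-t}.\tag{9}$$

*Proof.* See Appendix VI-A. ∎

The matrix obtained by stacking the $A_i$ is our sensitivity matrix. The obvious choice $A_i=X_i/2$ would cost order $k$. For a Gaussian law one can take multiples of the partial derivatives. Theorem 1 provides a substitute for derivatives under every sub-Gaussian law, with no smoothness or independence.

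#### 2) Linearization in the weights

For a unit vector $v\in\mathbb R^q$, let $\psi_v=(1,v)/\sqrt2$. Let $\mathcal K$ be a complex Hilbert space and $U$ an operator on $(\mathbb C^{q+1})^{\otimes n}\otimes\mathcal K$. Its *compression* $U_v$ is the operator on $\mathcal K$ defined by
$$\langle\xi',U_v\xi\rangle=\langle\psi_v^{\otimes n}\otimes\xi',\,U(\psi_v^{\otimes n}\otimes\xi)\rangle.$$

**Lemma 1.** *Let $b_1,\dots,b_q$ be operators on $\mathcal K$ with $\|\sum_jb_j^*b_j\|_2\le\Lambda^2$, and put $Y(v)=\sum_jv_j(b_j+b_j^*)$. For each positive integer $n\ge4\Lambda^2$ there is $U$ with $\|U\|_2\le2$ such that*
$$\|U_v-e^{\mathrm iY(v)}\|_2\le4\Lambda^2/n\quad\text{for all unit }v.$$

*Proof.* See Appendix VI-B. ∎

#### 3) A pooled layer as a quadratic form

Let $N\ge4$, let $V\in\mathbb R^{N\times k}$ have unit rows, and let $G:\mathbb R^N\to[-\sqrt N,\sqrt N]$ be measurable. Define
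$$T_{V,G}(x)=\mathbb E_Z\,G(Vx+Z/\sqrt N),\qquad Z\sim\mathcal N(0,I_N).$$

**Lemma 2.** *There is an integer $n\le N^C\ln(2k)$, depending only on $N$ and $k$, with the following property. For every $G$ and every 1-sub-Gaussian $\mu$, there is a real symmetric matrix $O(G,\mu)$ of size $(Nk+1)^n$ and norm at most $4\sqrt N$ such that*
$$\big|\mathbb E_\mu T_{V,G}-\Psi_V^TO(G,\mu)\Psi_V\big|\le11/\sqrt N\quad\text{for all }V,$$
*where $\Psi_V=\psi_v^{\otimes n}$ and $v=\mathrm{vec}(V)/\sqrt N$.*

*Proof.* See Appendix VI-C. ∎

The matrix does not depend on the filters, and the unit vector $\Psi_V$ does not depend on the data.

### B. Finite-width Simplification

Let $\mathcal V$ be the set of $N\times k$ matrices whose rows lie in a fixed $N^{-1/2}$-net of the unit sphere with at most $(3\sqrt N)^k$ points.

**Lemma 3.** *For $N\ge d^2r^2$ there is a set $\mathcal G$ of functions $G$ as above, with $\ln|\mathcal G|\le CN^4$, such that the following holds. For every $w\in\mathcal W(d,r)$ and every law $\nu$ with $\mathbb E_\nu xx^T\preceq4I$, some $T$ in*
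$$\mathcal T=\{T_{V,G}:V\in\mathcal V,\ G\in\mathcal G\}$$
*satisfies $\mathbb E_\nu|g_w-T|\le Cdr/\sqrt N$.*

*Proof.* See Appendix VI-D. ∎

The recipe is now as follows. Replace the network by a member of $\mathcal T$. Control the randomness of the patches by a union bound, which costs $\ln|\mathcal T|\le CN^4k$ but has $mh/\rho$ effective samples. Control the randomness of the latent variables by Lemma 2 and (6), which has only $m$ samples but costs $N^C\ln^2(2k)$.

## IV. Specific Bounds

### A. Deep Networks

For $0<\gamma\le B$ and $0<\varepsilon\le1/2$, put $\Gamma=drB/(\gamma\varepsilon)$.

**Theorem 2.** *Suppose that Assumption 1 holds, $\delta\in(0,1)$, and*
$$m\ \ge\ \Gamma^C\Big(\ln^2(2k)+\frac{k\rho}{h}+\ln\frac1\delta\Big).$$
*Then, with probability at least $1-\delta$, every $w\in\mathcal W(d,r)$ satisfies*
$$L_0(f_w)\le\hat L_\gamma(f_w)+\varepsilon.$$

*Proof.* See Appendix VI-E. ∎

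*Remark 1.* Once $h\ge k\rho$, the filter size enters only through $\ln^2k$. The exponent $C$ does not depend on the depth, but it is large and we have not optimized it. The theorem identifies the dependence on $k$, $h$ and $\rho$, and is not meant as a numerical certificate.

### B. One Hidden Layer

With one hidden layer the rate is explicit.

**Theorem 3.** *Suppose that Assumption 1 holds, $m\ge2$ and $\gamma>0$. With probability at least $1-\delta$, every network $g_w(x)=\sum_au_a\phi(\langle w_a,x\rangle)$ with $\sum_a|u_a|\|w_a\|_2\le1$ satisfies*
$$L_0(f_w)\le\hat L_\gamma(f_w)+\frac{CB}\gamma\left[\Big(\frac{\ln^3(2km)}m\Big)^{1/4}+\sqrt{\frac{k\rho}{mh}}\right]+\sqrt{\frac{\ln(1/\delta)}{2m}}.$$

*Proof.* See Appendix VI-F. ∎

### C. The Best PAC-Bayesian Bound

**Theorem 4.** *(a) Let $k\ge5$ and $h\ge1$. For every prior $P$ there is a distribution satisfying Assumption 1 with $B=3$ and $\rho=1$ such that some $w\in\mathcal W(2,2)$ with two filters has $L_{1/32}(f_w)\le256/h$, while every posterior satisfies*
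$$L_0(Q)\ge\frac12-C\,\frac{D_{\rm KL}(Q\|P)+1}{\sqrt k}.$$

*(b) If $h\ge\Gamma^Ck\rho$, there is a prior $P$ with the following property. For every distribution satisfying Assumption 1 and every $w\in\mathcal W(d,r)$, some posterior has*
$$L_0(Q)\le L_\gamma(f_w)+\varepsilon,\qquad D_{\rm KL}(Q\|P)\le\Gamma^C\sqrt k\,\ln^2(2k).$$

*Proof.* See Appendix VI-G. ∎

*Remark 2.* The upper bound on $L_0(Q)$ obtained by inverting (4) is at least $1-e^{-D_{\rm KL}(Q\|P)/m}$. On the event (4), certifying error $1/4$ therefore needs both $L_0(Q)\le1/4$ and $D_{\rm KL}(Q\|P)\le m$. By (a), this forces $m+1\ge c\sqrt k$. For $h\ge k$ and $k$ large, Theorem 2 certifies error $1/4$ on the same distribution from $O(\ln^2k)$ examples.

Part (a) allows arbitrary classifiers, priors and posteriors. It covers every choice of covariance and sensitivity matrix in [1], as well as description-length bounds, which use point posteriors. It does not cover priors chosen using the data or their distribution.

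### D. Sharpness

Say that a distribution *defeats $m$ examples at margin $\gamma$* if every network has $L_0(f_w)\ge1/2$, yet $\mathbb E\inf_{w\in\mathcal W(2,2)}\hat L_\gamma(f_w)\le1/4$.

**Theorem 5.** *(a) If $\rho$ divides $h$ and $1\le m\le c(\ln k+k\rho/h)$, some distribution satisfying Assumption 1 with $B=3$ defeats $m$ examples at margin $1/16$.*

*(b) Weaken Assumption 1(i) to $\mathbb E[x_jx_j^T\mid\theta]\preceq I$. For infinitely many $k$, with $\rho=1$ and any $h\ge k$, some such distribution defeats all $m\le c\sqrt k$ at margin $c/\ln^3k$.*

*Proof.* See Appendix VI-H. ∎

*Remark 3.* Part (b) shows that Theorem 2 is false under whitening alone. Its proof uses the local decoding of Reed–Muller codes, following the known link between such codes and slow uniform convergence [27].

## V. Conclusion

For average-pooled ReLU networks on conditionally sub-Gaussian patches, the patches pay for the filter size, and only polylogarithmically many examples are needed beyond that. Optimizing a PAC-Bayesian bound lowers the cost from $k$ to about $\sqrt k$, and no distribution-free prior can go further. We have not determined the optimal power of $\Gamma$, or closed the gap between $\ln k$ and $\ln^2k$. The case of sub-exponential patches also remains open.

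## VI. Appendix

### A. Proof of Theorem 1

#### 1) Comparison of polynomial norms

Let $D=\dim\mathcal P_t\le(k+1)^t$. The orthonormal Hermite polynomials satisfy $\sqrt{j+1}H_{j+1}(z)=zH_j(z)-\sqrt jH_{j-1}(z)$, so $|H_j(z)|\le(1+|z|)^j$ by induction. Expand $F\in\mathcal P_t$ in the products $H_\alpha(2x)$, which are orthonormal for $\mathcal N(0,I/4)$. The coefficient vector has norm at most $\eta^{-1/2}\|F\|_{L_2(\mu')}$. Hence
$$|F(x)|\le\eta^{-1/2}\sqrt D\,(1+2\|x\|_2)^t\,\|F\|_{L_2(\mu')}.$$
By (1) and Minkowski's inequality, $\|x\|_2$ has $L_{4t}(\mu')$ norm at most $\sqrt{2tk}$. Therefore
$$\|F\|_{L_4(\mu')}\le\kappa\|F\|_{L_2(\mu')},\qquad\kappa=\eta^{-1/2}\sqrt D\,(1+2\sqrt{2tk})^t.\tag{10}$$
Put $p=\max\{2,\ln\kappa\}$. Then $\ln D\le2p$ and $p\le Ct\ln(2kt/\eta)$.

#### 2) Duality

Let $e(x)\in\mathbb R^D$ list an orthonormal basis of $\mathcal P_t$. In this proof $x_i$ denotes a coordinate, so $X_i=\mathbb E_{\mu'}[x_i\,e(x)e(x)^T]$.

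The tuples $(A_i+A_i^T)_i$ with $\|\sum_iA_i^TA_i\|_2\le\Lambda^2$ form a compact convex set of symmetric tuples. By duality of the spectral and nuclear norms of stacked matrices, its support function at a symmetric tuple $(S_i)$ is $2\Lambda\operatorname{Tr}R$, where $R=(\sum_iS_i^2)^{1/2}$. By the separation theorem, (8) follows once we show
$$\sum_i\operatorname{Tr}(S_iX_i)\le C\sqrt p\,\operatorname{Tr}R\tag{11}$$
for every symmetric tuple. By continuity we may assume that $R$ is invertible.

#### 3) Normalization

Put $M=R+\sum_iS_iR^{-1}S_i$. Then $\operatorname{Tr}M=2\operatorname{Tr}R$. Since $M\succeq R$,
$$\sum_iS_iM^{-1}S_i\preceq\sum_iS_iR^{-1}S_i\preceq M.$$
Thus the symmetric matrices $K_i=M^{-1/2}S_iM^{-1/2}$ satisfy $\sum_iK_i^2\preceq I$. With $K(x)=\sum_ix_iK_i$ and $F(x)=M^{1/2}e(x)$,
$$\sum_i\operatorname{Tr}(S_iX_i)=\mathbb E_{\mu'}\big[F(x)^TK(x)F(x)\big]\le\mathbb E_{\mu'}\big[\|K(x)\|_2\,\|F(x)\|_2^2\big].\tag{12}$$

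#### 4) Comparison with a Gaussian

The norm $\|K(x)\|_2$ is the supremum of $|\langle u,x\rangle|$ over the vectors $u=(z^TK_iz)_i$ with $\|z\|_2=1$. These vectors lie in the unit ball, because $\sum_i(z^TK_iz)^2\le\sum_i\|K_iz\|_2^2\le1$. By (5) and (6), the $L_p(\mu')$ norm of $\|K(x)\|_2$ is at most $C\sqrt p$.

Let $\omega=\|F\|_2^2$, so that $\|\omega\|_{L_1}=\operatorname{Tr}M$. Applying (10) to each coordinate of $F$ gives $\|\omega\|_{L_2}\le\kappa^2\operatorname{Tr}M$. Interpolation between $L_1$ and $L_2$ yields
$$\|\omega\|_{L_{p/(p-1)}}\le\kappa^{4/p}\operatorname{Tr}M\le e^4\operatorname{Tr}M.$$
Hölder's inequality in (12) now proves (11).

#### 5) Exponentials

For $j\le t$ we have $X(u)^j\mathbf 1=\langle u,\cdot\rangle^j$. The two functions in (9) therefore have the same Taylor polynomial of order $t-1$. For real $z$, the corresponding remainder of $e^{\mathrm iz}$ is at most $|z|^t/t!$. By the spectral theorem and (1), each of the two remainders has norm at most
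$$\frac{\|\langle u,\cdot\rangle^t\|_{L_2(\mu')}}{t!}\le\frac{\|u\|_2^t}{\sqrt{t!}}\le\Big(\frac{e\|u\|_2^2}t\Big)^{t/2}\le2^{-t}.\qquad∎$$

### B. Proof of Lemma 1

Stack the $b_j$ into $b:\mathcal K\to\mathcal K^q$, and define on $\mathbb C^{q+1}\otimes\mathcal K$
$$H=\begin{pmatrix}0&b^*\\ b&0\end{pmatrix}.$$
This operator is self-adjoint, has norm at most $\Lambda$, and has compression $Y(v)/2$. In particular, $\|Y(v)\|_2\le2\Lambda$.

Let $H_j$ act as $H$ on the $j$-th tensor factor and $\mathcal K$. Set $U=\prod_{j=1}^n(I+2\mathrm iH_j/n)$. Then
$$\|U\|_2\le(1+4\Lambda^2/n^2)^{n/2}\le e^{1/2}.$$
Each copy of $\mathbb C^{q+1}$ is acted on exactly once. Expanding in matrix units shows that the compression of the product is the product of the compressions, so $U_v=(I+\mathrm iY(v)/n)^n$. For real $|z|\le2\Lambda$, telescoping gives
$$|(1+\mathrm iz/n)^n-e^{\mathrm iz}|\le ne^{1/2}\,\frac{z^2}{2n^2}\le\frac{4\Lambda^2}n.$$
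The spectral theorem completes the proof. ∎

### C. Proof of Lemma 2

Divide $G$ by $\sqrt N$, so that $|G|\le1$. We must obtain norm at most $4$ and error at most $11/N$. Apply Theorem 1 with $\eta=1/N$ and $t=11N^5$. Replacing $\mu$ by $\mu'$ changes the mean of $T_{V,G}$ by at most $2/N$.

#### 1) Fourier representation

Let $\omega$ be the square root of the density of $\mathcal N(0,I_N/N)$. Then $T_{V,G}(x)=\int G(s)\,\omega(s-Vx)^2ds$.

Use the unitary Fourier transform with kernel proportional to $e^{\mathrm i\langle p,s\rangle}$. It turns multiplication by $G$ into a self-adjoint contraction $\tilde G$. The transform $\tilde\omega$ of $\omega$ is the square root of the density of $\mathcal N(0,NI_N/4)$. In $L_2(\mathbb R^N)\otimes L_2(\mu')$ we obtain
$$\mathbb E_{\mu'}T_{V,G}=\langle\xi_V,(\tilde G\otimes I)\xi_V\rangle,\qquad\xi_V(p,x)=\tilde\omega(p)\,e^{\mathrm i\langle V^Tp,x\rangle},\tag{13}$$
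where $\xi_V$ is a unit vector.

#### 2) Approximation

Let $\Omega=\{p:\|p\|_2\le N^2\}$. By Markov's inequality, the part of $\xi_V$ outside $\Omega$ has norm at most $1/(2N)$. On $\Omega$ we have $\|V^Tp\|_2^2\le N^5$.

Put $\mathcal K=L_2(\Omega)\otimes\mathcal P_t$ and $\xi_0=\tilde\omega|_\Omega\otimes\mathbf 1$. Define $b_{ai}=\sqrt N\,p_a\otimes A_i$, where $p_a$ acts by multiplication. By (8),
$$\Big\|\sum_{a,i}b_{ai}^*b_{ai}\Big\|_2\le\Lambda^2:=CN^{10}\ln(2kN).$$
The operator $Y(v)$ of Lemma 1 acts at each $p$ as $X(V^Tp)$. Hence (9) gives $\|e^{\mathrm iY(v)}\xi_0-\xi_V\|_2\le2/N$. Lemma 1 with $n_0=\lceil4N\Lambda^2\rceil$ factors then gives
$$\|U_v\xi_0-\xi_V\|_2\le3/N.$$
Let $G_{\mathcal K}$ be the restriction of $\tilde G\otimes I$ to $\mathcal K$, followed by projection onto $\mathcal K$. Since $\|U_v\xi_0\|_2\le2$, the real number $\langle\xi_0,U_v^*G_{\mathcal K}U_v\xi_0\rangle$ is within $9/N$ of (13).

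#### 3) The matrix

Take $n=2n_0$. Let $U'$ and $U''$ be copies of $U$ that act on disjoint groups of $n_0$ tensor factors and on the same $\mathcal K$. Define $O_0$ by
$$\langle z',O_0z\rangle=\big\langle z'\otimes\xi_0,\ U'^*(I\otimes G_{\mathcal K})U''(z\otimes\xi_0)\big\rangle.$$
Then $\|O_0\|_2\le4$. Because the groups are disjoint, $\Psi_V^TO_0\Psi_V=\langle\xi_0,U_v^*G_{\mathcal K}U_v\xi_0\rangle$. The symmetric part of the entrywise real part of $O_0$ has the same value at each $\Psi_V$ and no larger norm. It is the required matrix. ∎

### D. Proof of Lemma 3

We may assume that no $W_l$ is zero. All $L_2$ norms are over $x\sim\nu$ and $Z$.

#### 1) The first layer

By homogeneity, $W_2\phi(W_1x)=\sum_ac_a\phi(\langle v_a,x\rangle)$ with unit vectors $v_a$ and
$$s:=\sum_a\|c_a\|_2\le\|W_1\|_F\|W_2\|_F\le r.$$
Draw $N$ indices with probabilities $\|c_a\|_2/s$, and average the terms $s(c_a/\|c_a\|_2)\phi(\langle v_a,x\rangle)$. The expected squared $L_2$ error is at most $4r^2/N$. Fix a draw attaining this bound.

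Move the selected $v_a$ to the net, forming $V\in\mathcal V$, and replace their responses by $z=Vx+Z/\sqrt N$. This adds error at most $3r/\sqrt N$. We obtain $z_2=J_2\phi(z)$, with $\|J_2\|_F^2=s^2/N\le r$ and $L_2$ error $e_2\le5r/\sqrt N$.

#### 2) The later layers

For $l=3,\dots,d$, draw $N$ indices with probabilities $\pi_a$ proportional to the squared column norms of $W_l$. Let $S_l$ select these coordinates and scale them by $(N\pi_a)^{-1/2}$. Put
$$J_l=W_lS_l^T,\qquad z_l=J_l\,\phi(S_lz_{l-1}).$$
Then $\|J_l\|_F^2=\|W_l\|_F^2\le r$. The vector $z_l$ is an unbiased estimate of $W_l\phi(z_{l-1})$, with expected squared $L_2$ error at most $(r/N)\|z_{l-1}\|_{L_2}^2$. Also $\mathbb E\|S_lJ_{l-1}\|_F^2\le r$. By Markov's inequality, some draw satisfies both bounds within a factor $3$. Fix it.

The original pre-activations have $L_2$ norm at most $2\sqrt r$. So the error $e_l$ of $z_l$ obeys
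$$e_l\le e_{l-1}+\sqrt{3r/N}\,(2\sqrt r+e_{l-1}).$$
Since $d\sqrt{r/N}\le1$, this gives $e_d\le Cdr/\sqrt N$.

#### 3) Discretization

As a function of $z$, the output $z_d$ is a ReLU network with matrices $S_3J_2,\dots,S_dJ_{d-1},J_d$. Each has at most $N^2$ entries and Frobenius norm at most $\sqrt{3r}\le\sqrt N$.

Round the entries toward zero to multiples of $N^{-d-2}$. The output changes by at most $dN^{-d-1}N^{d/2}\|z\|_2$, whose $L_2$ norm is at most $Cd/\sqrt N$. Then clip the output to $[-\sqrt N,\sqrt N]$. This adds $L_1$ error at most $\mathbb E_\nu g_w^2/\sqrt N\le4r/\sqrt N$.

Let $\mathcal G$ consist of all such rounded and clipped networks. Then $\ln|\mathcal G|\le Cd^2N^2\ln N\le CN^4$. Jensen's inequality in $Z$ finishes the proof. ∎

### E. Proof of Theorem 2

Rescale so that $B=1$. Take $N=\lceil C_0\Gamma^2\rceil$ for a large absolute constant $C_0$. Write $f_T(\mathbf x)=h^{-1}\sum_jT(x_j)$.

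#### 1) Reduction to $\mathcal T$

Let $\hat\Sigma$ be the second-moment matrix of the $mh$ observed patches. For a unit vector $u$, inequality (2) with $\chi_j(x)=\langle u,x\rangle^2/\rho$ gives
$$\mathbb P(u^T\hat\Sigma u>2)\le(2/e^2)^{mh/\rho}\le e^{-mh/\rho}.$$
A $1/4$-net shows that $\hat\Sigma\preceq4I$, except with probability $9^ke^{-mh/\rho}\le\delta/2$.

On this event, apply Lemma 3 to the average of the empirical and population patch laws. For every $w$ it provides $T\in\mathcal T$ with
$$(\mathbb E+\hat{\mathbb E})|f_w-f_T|\le\gamma\varepsilon/2.\tag{14}$$

#### 2) Randomness of the patches

By (2) and Hoeffding's lemma,
$$\mathbb E\big[e^{s(f_T(\mathbf x)-\mathbb E_{\mu_\theta}T)}\mid\theta\big]\le e^{s^2N\rho/(2h)}\qquad(s\in\mathbb R).\tag{15}$$
Condition on the latent variables and the signs. The maximal inequality for sub-Gaussian variables gives
$$\mathbb E\max_{T\in\mathcal T}\Big|\frac1m\sum_i\zeta_i\big(f_T(\mathbf x^i)-\mathbb E_{\mu_{\theta_i}}T\big)\Big|\le\sqrt{\frac{2N\rho\ln(2|\mathcal T|)}{mh}}.$$

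#### 3) Randomness of the latent variables

Fix $\theta_1,\dots,\theta_m$. Let $O_i$ be block diagonal, with blocks $O(G,\mu_{\theta_i})$ for $G\in\mathcal G$. Lemma 2 and (6) give
$$\begin{aligned}\mathbb E_\zeta\max_{T\in\mathcal T}\Big|\frac1m\sum_i\zeta_i\mathbb E_{\mu_{\theta_i}}T\Big|&\le\frac{11}{\sqrt N}+\mathbb E_\zeta\Big\|\frac1m\sum_i\zeta_iO_i\Big\|_2\\&\le\frac{11}{\sqrt N}+4\sqrt{\frac{2N\ln\big(2|\mathcal G|(Nk+1)^n\big)}m}.\end{aligned}$$

#### 4) Final bound

Adding the two estimates,
$$\mathfrak R(\{f_T\})\le\frac{11}{\sqrt N}+N^C\sqrt{\frac{\ln^2(2k)+k\rho/h}{m}}.$$
For large $C_0$, and a large enough exponent in the hypothesis on $m$, this is at most $\gamma\varepsilon/8$. By (3), with probability at least $1-\delta/2$, every $T$ satisfies $(\mathbb E-\hat{\mathbb E})\ell_\gamma(yf_T)\le\varepsilon/2$. Since $\ell_\gamma$ is $1/\gamma$-Lipschitz, (14) completes the proof. ∎

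### F. Proof of Theorem 3

Take $B=1$. By (3) and convexity, it suffices to bound $\mathfrak R$ for the pooled filters $\phi(\langle v,x\rangle)$ with $\|v\|_2=1$. Split each into its conditional mean and its fluctuation.

#### 1) Randomness of the patches

Consider a class of $h'$ positions. Conditional symmetrization and contraction bound its contribution by $4\sqrt{mh'k}/(mh)$, since each patch has $\mathbb E\|x\|_2^2\le k$. By the Cauchy–Schwarz inequality, the sum over the classes is at most $4\sqrt{k\rho/(mh)}$.

#### 2) Randomness of the latent variables

Fix the laws $\mu_i=\mu_{\theta_i}$. Put $\lambda=\ln(2km)$ and $\kappa=(\lambda^3/m)^{1/4}$. We show that the conditional means contribute at most $C\kappa$. They are bounded by $1$, so we may assume $\kappa\le1$. Use
$$\phi(z)=\frac z2+\frac1\pi\int_0^\infty\frac{1-\cos\tau z}{\tau^2}\,d\tau.$$
The linear term contributes at most $m^{-1/2}$, because $\|\mathbb E_{\mu_i}x\|_2\le1$. Define
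$$R(\tau)=\mathbb E_\zeta\sup_v\Big|\frac1m\sum_i\zeta_i\,\mathbb E_{\mu_i}(1-\cos\tau\langle v,x\rangle)\Big|.$$
Since $R(\tau)\le\min\{2,\tau^2\}$, frequencies outside $[\kappa,1/\kappa]$ contribute at most $3\kappa$.

For $\tau\in[\kappa,1/\kappa]$, apply Theorem 1 with $\eta=1/m$ and $t=\lceil11\tau^2+\log_2m\rceil$. Then apply Lemma 1 with $b_j=\tau A_j$ and $\Lambda^2=C\tau^2(1+\tau^2)\lambda^2$. For $n\ge4\Lambda^2$, the mean $\mathbb E_{\mu_i}\cos\tau\langle v,x\rangle$ is within $4/m+4\Lambda^2/n$ of $\operatorname{Re}\langle\mathbf 1,U_v\mathbf 1\rangle$. The latter is a real quadratic form in $\psi_v^{\otimes n}$ of norm at most $2$. Thus (6) gives
$$R(\tau)\le C\big(\Lambda^2/n+\sqrt{n\lambda/m}\big).$$

Let $s=(\tau^2(1+\tau^2)\kappa^4)^{1/3}$, which lies in $[\sqrt{\lambda/m},2]$. Choosing $n=\lceil8\Lambda^2/s\rceil$ gives $R(\tau)\le Cs$. Finally,
$$\int_\kappa^{1/\kappa}\frac{R(\tau)}{\tau^2}d\tau\le C\kappa^{4/3}\Big(\int_\kappa^1\tau^{-4/3}d\tau+\int_1^{1/\kappa}\tau^{-2/3}d\tau\Big)\le C\kappa.\qquad∎$$

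### G. Proof of Theorem 4

#### 1) The distributions in (a)

Let $q=4\lfloor(k-1)/4\rfloor$. For $a\in\{\pm1\}^q$, define $\mathcal D_a$ as follows. Draw a uniform label $y$ and a matching $M$ as in (7). Put $s=y\,a_M$ and $\theta=(M,s)$.

Given $\theta$, the patches are i.i.d. For each edge $ij$, coordinate $i$ is an independent uniform sign, and coordinate $j$ is $s_{ij}$ times coordinate $i$. The last coordinate $x^{(k)}$ equals $1$, and the remaining coordinates vanish.

For unit $u$, the variable $|\langle u,x\rangle|$ has the law of the absolute value of a Rademacher sum with variance at most $2$. Hence $\mathbb Ee^{\langle u,x\rangle^2/9}\le(1-4/9)^{-1/2}<2$, and Assumption 1 holds.

Let $v=(a,0,\dots,0)/\sqrt q$. If $y=-1$, then $\langle v,x\rangle=0$. If $y=1$, it is a Rademacher sum with variance $1$ and fourth moment at most $3$. Hölder's inequality then gives $\mathbb E\phi(\langle v,x\rangle)\ge1/(2\sqrt3)>1/4$. The network
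$$g_w(x)=\tfrac12\phi(\langle v,x\rangle)-\tfrac1{16}\phi(x^{(k)})$$
belongs to $\mathcal W(2,2)$. It has $y\,\mathbb E[g_w\mid\theta]\ge1/16$ and conditional variance at most $1/4$. Chebyshev's inequality gives $L_{1/32}(f_w)\le256/h$.

#### 2) The KL lower bound

For a classifier $\beta$ with values $\pm1$, let $\bar\beta(M,s)$ be its conditional mean given $\theta$. This function does not depend on $a$. The advantage of $\beta$ under $\mathcal D_a$ is
$$\Delta_\beta(a):=1-2L_0(\beta)=\mathbb E_M\frac{\bar\beta(M,a_M)-\bar\beta(M,-a_M)}2.$$
The integrand is bounded by $1$ and has mean zero when $a_M$ is uniform. Applying (7) to $\mathcal A=\{a:\Delta_\beta(a)>\alpha\}$ shows that, for uniform $a$,
$$\mathbb P_a(\Delta_\beta(a)>\alpha)\le2^{1-c_0\alpha\sqrt q}\qquad(0<\alpha\le1).$$
Integrating this tail gives $\mathbb E_ae^{c\sqrt k\Delta_\beta(a)}\le2$ for a small absolute $c$. By Fubini's theorem, some $a$ satisfies $\mathbb E_{\beta\sim P}e^{c\sqrt k\Delta_\beta(a)}\le2$. For this $a$, the Donsker–Varadhan inequality gives, for all $Q$,
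$$c\sqrt k\,(1-2L_0(Q))\le D_{\rm KL}(Q\|P)+\ln2.$$
This proves (a).

#### 3) The prior in (b)

Take $B=1$, and take $N$ and $\mathcal T$ as in Appendix VI-E. The vectors $(\mathbb E_\mu T)_{T\in\mathcal T}$, for 1-sub-Gaussian $\mu$, form a bounded subset of a finite-dimensional space. Choose finitely many such laws whose vectors form an $N^{-1/2}$-net in the maximum norm. Among them, let $\hat\mu(\mathbf x)$ be the first that minimizes $\max_T|f_T(\mathbf x)-\mathbb E_\mu T|$. By (15) and the hypothesis on $h$,
$$\mathbb E\max_T\big|f_T(\mathbf x)-\mathbb E_{\hat\mu(\mathbf x)}T\big|\le2/\sqrt N.\tag{16}$$

Let $n$ be as in Lemma 2, $q=Nk+1$ and $\sigma^{-2}=n\sqrt q$. A classifier is specified by $G\in\mathcal G$ and $N^2$ collections of vectors $(z_j,z_j')_{j\le n}$ in $\mathbb R^q$. Its score is the average, over the collections, of
$$(z_1\otimes\cdots\otimes z_n)^T\,O(G,\hat\mu(\mathbf x))\,(z_1'\otimes\cdots\otimes z_n'),\tag{17}$$
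and it predicts the sign of the score. Under the prior, $G$ is uniform and all vectors are independent $\mathcal N(0,\sigma^2I)$.

#### 4) The posterior in (b)

Choose $T_{V,G}$ by Lemma 3 for the population patch law. The posterior fixes this $G$ and moves every Gaussian mean to $\psi_v$. Thus
$$D_{\rm KL}(Q\|P)=\ln|\mathcal G|+N^2n/\sigma^2\le N^C\sqrt k\ln^2(2k).$$

Write $O=O(G,\hat\mu(\mathbf x))$. The posterior mean of (17) is $\Psi_V^TO\Psi_V$. With $K=\psi_v\psi_v^T+\sigma^2I$, its second moment is
$$\operatorname{Tr}(OK^{\otimes n}OK^{\otimes n})\le16N\|K\|_F^{2n}=16N(1+2\sigma^2+q\sigma^4)^n\le16e^3N.$$
The score therefore has standard deviation at most $C/\sqrt N$. Together with Lemmas 2 and 3 and (16), this shows that its mean absolute difference from $f_w$ is at most $Cdr/\sqrt N\le\gamma\varepsilon$. Markov's inequality gives $L_0(Q)\le L_\gamma(f_w)+\varepsilon$. ∎

### H. Proof of Theorem 5

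In all the constructions, the label is a uniform sign independent of the input. Hence $L_0(f_w)\ge1/2$ for every network.

#### 1) A shattering criterion

Suppose that laws $\mu_1,\dots,\mu_n$ have the following property: for each $s\in\{\pm1\}^n$, some $w\in\mathcal W(2,2)$ has $s_i\mathbb E_{\mu_i}g_w\ge2\gamma$ and $\operatorname{Var}_{\mu_i}g_w\le1$ for all $i$.

Draw $\theta$ uniformly from $\{1,\dots,n\}$, and draw the patches i.i.d. from $\mu_\theta$. Let $s_i$ be the label of the first example with $\theta=i$, if there is one. Counting repeated values of $\theta$ and applying Chebyshev's inequality gives
$$\mathbb E\inf_w\hat L_\gamma(f_w)\le\frac mn+\frac1{h\gamma^2}.\tag{18}$$

#### 2) Part (a)

Let $n=\lfloor\log_2(k-1)\rfloor$, and index $2^n$ coordinates by $s\in\{\pm1\}^n$. Under $\mu_i$, the coordinates with $s_i=1$ are independent uniform signs, $x^{(k)}=1$, and the others vanish. These laws are 3-sub-Gaussian. The network $\frac12\phi(x^{(s)})-\frac18\phi(x^{(k)})$ has mean $s_i/8$. By (18), this defeats $m\le n/8$ examples when $h\ge2048$.

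For the other term, use $h/\rho$ independent standard Gaussian patches, each repeated $\rho$ times. Suppose $mh/\rho\le ck$, which also forces $k$ to be large. With probability at least $3/4$, the matrix of distinct observed patches has least singular value at least $\sqrt k/2$ [25, Thm. 4.6.1]. Then some $v$ with $\|v\|_2\le1/2$ has $\langle v,x_j^i\rangle=y^i$ for all $i,j$. The network $\frac12\phi(\langle v,x\rangle)-\frac12\phi(-\langle v,x\rangle)$ fits the sample with margin $1/2$.

If $h<2048$, then $k\rho/h\ge(\ln k)/2048$. So the two constructions cover all cases.

#### 3) Part (b)

Let $b$ be a large power of two, let $\mathbb F$ be the field with $q=b^2$ elements, and put $k=q^b+2$. Then $q\le\ln^2k$. Fix $\mathcal H\subset\mathbb F$ of size $b$.

By interpolation, every sign pattern on $\mathcal H^b$ extends to $\chi(u)=(-1)^{\operatorname{tr}F(u)}$ on $\mathbb F^b$. Here $\operatorname{tr}$ is the trace to $\mathbb F_2$, and $F$ is a polynomial of degree at most $b(b-1)<q-1$. Such a polynomial sums to zero along every parametrized line. Hence
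$$\prod_{\lambda\in\mathbb F\setminus\{0\}}\chi(u+\lambda z)=\chi(u)\qquad(u,z\in\mathbb F^b).$$

For $u\in\mathcal H^b$, draw $z$ uniformly, and draw signs $(\zeta_\lambda)_{\lambda\in\mathbb F}$ uniformly subject to having product $1$. Let $\mu_u$ be the law of
$$x=\Big(q^{b/2-1}\sum_{\lambda\ne0}\zeta_\lambda e_{u+\lambda z},\ \ \zeta_0/q,\ \ 1\Big),$$
where the $e_u$ are the standard basis vectors of $\mathbb R^{\mathbb F^b}$. The signs are centered and pairwise independent, and each $u+\lambda z$ is uniform. So $\mathbb Exx^T\preceq I$.

For the unit filter $v=(q^{-b/2}\chi,1,0)/\sqrt2$, the variable $\sqrt2\,q\langle v,x\rangle$ is a sum of $q$ uniform signs conditioned to have product $\chi(u)$. Let $S_q$ be a sum of $q$ independent uniform signs, and let $\Pi$ be their product. Then
$$\mathbb E_{\mu_u}\phi(\langle v,x\rangle)=\alpha+\chi(u)\frac{\mathbb E[\phi(S_q)\Pi]}{\sqrt2\,q},\qquad\alpha=\frac{\mathbb E\phi(S_q)}{\sqrt2\,q}\le1.$$
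Averaging over two of the signs first shows that
$$|\mathbb E[\phi(S_q)\Pi]|=\tfrac12\mathbb P(S_{q-2}=0)\ge c/\sqrt q.$$
With a fixed choice of sign, the networks $\pm\frac12(\phi(\langle v,x\rangle)-\alpha\phi(x^{(k)}))$ therefore meet the criterion in step 1, with $n=b^b=\sqrt{k-2}$ and $\gamma=cq^{-3/2}\ge c/\ln^3k$. For $h\ge k$, inequality (18) completes the proof. ∎
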